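\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,algorithm,algpseudocode,fullpage}

\newcommand{\R}{{\mathbf R}}
\newcommand{\kk}{^{(k)}}
\newcommand{\kpo}{^{(k+1)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\minimize}{minimize}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Convergence Proof for the Flexible ADMM Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Robinson and Tappenden
that their flexible Alternating Direction Method of Multipliers (F-ADMM)
converges for any number of strongly convex blocks. One iteration of the method
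brings any two points strictly closer together, unless it moves both by the same
vector. It follows that, in the closure of the set of iterates, a point nearest
to a given solution is itself a solution and is the limit of the iterates. No
sufficient-decrease constant is computed, no series is summed, and no limit is
taken in the optimality conditions.

The proof uses only the original hypotheses. It also covers the dual step size
$\gamma=2$, which the original theorem excludes and which is the largest
possible, and it applies unchanged to the hybrid method H-ADMM.
\end{abstract}

\section{Introduction}

This paper concerns the linearly constrained problem
\begin{equation}\label{Problem}
  \minimize_{x_1,\dots,x_n}\ \ \sum_{i=1}^n f_i(x_i)
  \qquad\text{subject to}\qquad \sum_{i=1}^n A_ix_i=b.
\end{equation}
Its data are closed, proper, strongly convex functions
$f_i:\R^{N_i}\to\R\cup\{\infty\}$, matrices $A_i\in\R^{m\times N_i}$, and a vector
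$b\in\R^m$. We impose no smoothness or rank conditions. Stacking the blocks into
$x\in\R^N$, where $N=\sum_i N_i$, and writing $f(x):=\sum_i f_i(x_i)$ and
$A:=[A_1,\dots,A_n]$, the task is to minimize $f(x)$ subject to $Ax=b$.

\subsection{Relevant Previous Work}

We review the algorithm and its existing analysis, and then the fixed-point idea
that we borrow.

\subsubsection*{The Alternating Direction Method of Multipliers (ADMM)}

An ADMM iteration minimizes the augmented Lagrangian over each block in turn and
then updates the multiplier. With three blocks the method can
diverge~\cite{Chen16}. Han and Yuan~\cite{Han12} showed that it converges when
every $f_i$ is strongly convex and the penalty parameter is small enough.

\subsubsection*{The Flexible ADMM (F-ADMM)}

Robinson and Tappenden~\cite{RT15} add a quadratic regularizer to each
subproblem. Their main result~\cite[Theorem~8]{RT15} says that, for sufficiently
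positive definite regularizers, the primal-dual iterates converge to a KKT point
for every penalty parameter $\rho>0$ and every dual step size $\gamma\in(0,2)$.
Their proof, which is the only one known to us, is modeled on the analysis of the
Jacobi ADMM by Deng, Lai, Peng, and Yin~\cite{Deng17}. It has four stages.
\begin{enumerate}
\item[(i)] The squared distance to a solution is shown to drop by at least a
  fixed multiple of the squared step length \cite[Theorem~7]{RT15}.
\item[(ii)] These inequalities are summed to show that the steps tend to zero.
\item[(iii)] A convergent subsequence is extracted. Its limit is shown to be a
  KKT point by passing to the limit in each subproblem and using the closedness
  of the graph of $\partial f_i$ \cite[Lemma~6]{RT15}.
\item[(iv)] Monotonicity of the distance to that point gives convergence of the
  whole sequence.
\end{enumerate}
Later analyses of related methods keep this pattern. Examples are Xu's hybrid
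Jacobi/Gauss-Seidel method \cite[Theorem~3.6]{Xu16} and Valkonen's general
framework \cite[Proposition~2.6]{Valkonen17}. The very short proof of Lu and
Yang~\cite{Lu23} addresses a different question, namely ergodic rates for the
classical ADMM and related methods.

\subsubsection*{Paracontractions}

In finite dimensions, a strict decrease of distances can replace a quantitative
one. This idea is familiar from Edelstein's fixed-point
theorem~\cite{Edelstein62}. Elsner, Koltracht, and Neumann~\cite{Elsner92}
studied paracontractions, which are continuous maps that move every non-fixed
point strictly closer to every fixed point, and showed that their iterates
converge whenever a fixed point exists. Our last step is an instance of this
principle, and we prove it in full.

\subsection{Our Main Contributions}

\begin{enumerate}
\item We prove \cite[Theorem~8]{RT15} by studying the iteration as a map on
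  arbitrary pairs of points. One expansion of squares shows that this map is
  nonexpansive and identifies the case of equality. A nearest-point argument then
  makes the constant in stage~(i), the summation in stage~(ii), and the
  limit-point lemma in stage~(iii) unnecessary. From convex analysis we use only
  the existence of the subproblem minimizers and their first-order conditions.
\item The same proof gives convergence for $\gamma=2$, where the constant
  of~\cite{RT15} vanishes. We show by example that no larger value is possible
  under these hypotheses.
\end{enumerate}
The weighted norm, and the use of strong convexity to absorb the Gauss-Seidel
cross term, are taken from~\cite{RT15}. A two-point computation similar to ours,
for consecutive iterates of the Jacobi ADMM, is used
in~\cite[Lemma~2.5]{Deng17} to obtain a rate once convergence is known. Our
observation is that such a computation works for F-ADMM and that its equality
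case already yields convergence.

\subsection{Paper Outline}

Section~\ref{S_FADMM} states F-ADMM and proves the theorem in
Section~\ref{SS_Convergence}. The by-products in Section~\ref{SS_Further} and the
hybrid method in Section~\ref{S_HADMM} are not needed for that proof.

\section{The Flexible ADMM (F-ADMM)}\label{S_FADMM}

We write $u=(x,y)\in\R^N\times\R^m$ for a primal-dual pair, $\|\cdot\|$ for the
Euclidean and spectral norms, and $\|z\|_M^2:=z^TMz$ for a symmetric positive
definite matrix $M$. The hypotheses on problem~\eqref{Problem} are those
of~\cite{RT15}.

\begin{assumption}\label{A_kkt}
Problem~\eqref{Problem} has a KKT point, that is,
$U^*:=\{(x,y): A^Ty\in\partial f(x),\ Ax=b\}\neq\emptyset$.
\end{assumption}

\begin{assumption}\label{A_convex}
For each $i$ there is a constant $\mu_i>0$ such that
\[
  f_i(w_i)\geq f_i(x_i)+\ip{s_i}{w_i-x_i}+\tfrac{\mu_i}{2}\|w_i-x_i\|^2
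  \qquad\text{for all $x_i,w_i$ and all $s_i\in\partial f_i(x_i)$.}
\]
\end{assumption}

Let $\mu:=\min_i\mu_i$, and note that
$\partial f(x)=\partial f_1(x_1)\times\dots\times\partial f_n(x_n)$. Adding the
last inequality to its counterpart with $x_i$ and $w_i$ exchanged, and summing
over $i$, gives
\begin{equation}\label{mono}
  \mu\|x-w\|^2\leq\ip{x-w}{s-t}
  \qquad\text{for all $s\in\partial f(x)$ and $t\in\partial f(w)$.}
\end{equation}

\subsection{The Algorithm}

Fix $\rho>0$, and let $B\in\R^{N\times N}$ be the strictly upper block triangular
part of $\rho A^TA$, so that
\[
  B_{ij}:=\rho A_i^TA_j\ \ \text{if $j>i$},\qquad B_{ij}:=0\ \ \text{if $j\leq i$}.
\]
In the notation of~\cite{RT15}, $B=\rho A_D^TA_\bigtriangleup$. The following
condition on the regularizers is therefore exactly \cite[Assumption~4]{RT15}.

\begin{assumption}\label{A_P}
Each $P_i\in\R^{N_i\times N_i}$ is symmetric, and $P_i\succ\frac1{2\mu}\|B\|^2I$.
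\end{assumption}

\begin{algorithm}[H]
\caption{The F-ADMM of Robinson and Tappenden, with $\gamma=2$ allowed.}\label{FADMM}
\begin{algorithmic}[1]
\State \textbf{Input:} any $u^{(0)}=(x^{(0)},y^{(0)})$, parameters $\rho>0$ and
  $\gamma\in(0,2]$, and matrices $P_1,\dots,P_n$.
\For{$k=0,1,2,\dots$}
\State For $i=1,\dots,n$, in this order, compute
\[
  x_i\kpo\gets\arg\min_{x_i}\Big\{f_i(x_i)
  +\frac\rho2\Big\|\sum_{j<i}A_jx_j\kpo+A_ix_i+\sum_{j>i}A_jx_j\kk
  -b-\frac{y\kk}{\rho}\Big\|^2+\frac12\|x_i-x_i\kk\|_{P_i}^2\Big\}.
\]
\State Set $y\kpo\gets y\kk-\gamma\rho(Ax\kpo-b)$.
\EndFor
\end{algorithmic}
\end{algorithm}

Each subproblem minimizes a closed proper convex function plus a positive
definite quadratic, and so has exactly one solution. One iteration thus defines a
map $T:\R^{N+m}\to\R^{N+m}$, with $u\kpo=Tu\kk$.

\subsection{Convergence}\label{SS_Convergence}

For the rest of Section~\ref{S_FADMM}, Assumptions~\ref{A_kkt}--\ref{A_P} are in
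force. We measure distances with the positive definite matrices
\[
  P:=\diag(P_1,\dots,P_n)\qquad\text{and}\qquad
  G:=\diag\big(P,\tfrac1{\gamma\rho}I\big).
\]
We begin by writing one iteration without block indices.

\begin{lemma}\label{L_map}
We have $T(x,y)=(x^+,y^+)$ if and only if
\begin{equation}\label{step}
  A^T\big(y-\rho(Ax^+-b)\big)+(P-B)(x-x^+)\in\partial f(x^+)
  \qquad\text{and}\qquad y^+=y-\gamma\rho(Ax^+-b).
\end{equation}
In particular, $U^*$ is the set of fixed points of $T$.
\end{lemma}

\begin{proof}
The necessary and sufficient optimality condition for the $i$th subproblem is
\[
  A_i^Ty-\rho A_i^T\Big(Ax^+-b+\sum_{j>i}A_j(x_j-x_j^+)\Big)+P_i(x_i-x_i^+)
  \in\partial f_i(x_i^+),
\]
which is the $i$th block of the inclusion in~\eqref{step}. For $(x^+,y^+)=(x,y)$,
the conditions~\eqref{step} reduce to $Ax=b$ and $A^Ty\in\partial f(x)$.
\end{proof}

The next result contains the only estimate that we need.

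\begin{theorem}\label{T_strict}
Let $\gamma\in(0,2]$. For all $u,v\in\R^{N+m}$,
\[
  \|Tu-Tv\|_G\leq\|u-v\|_G,\qquad\text{with equality only if }\ Tu-Tv=u-v.
\]
\end{theorem}

\begin{proof}
By the dual update, there are $d,e\in\R^N$ and $z\in\R^m$ with
\[
  u-v=(e+d,\ z)\qquad\text{and}\qquad Tu-Tv=(e,\ z-\gamma\rho Ae).
\]
Applying~\eqref{mono} to the inclusions~\eqref{step} for $u$ and for $v$ gives
\[
  \mu\|e\|^2\leq\ip{Ae}{z}-\rho\|Ae\|^2+\ip{e}{Pd}-\ip{e}{Bd}.
\]
We expand the two norms, insert this inequality together with $\gamma\leq2$, and
complete the square:
\begin{align}
  \|u-v\|_G^2-\|Tu-Tv\|_G^2
  &=\|d\|_P^2+2\ip{e}{Pd}+2\ip{Ae}{z}-\gamma\rho\|Ae\|^2\notag\\
  &\geq\|d\|_P^2+2\ip{e}{Bd}+2\mu\|e\|^2\notag\\
  &=\Big(\|d\|_P^2-\tfrac1{2\mu}\|Bd\|^2\Big)+\tfrac1{2\mu}\|Bd+2\mu e\|^2.
  \label{gap}
\end{align}
By Assumption~\ref{A_P}, the term in parentheses is positive unless $d=0$.
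Hence~\eqref{gap} is positive unless $d=e=0$, and in that case $Tu-Tv=u-v$.
\end{proof}

The theorem of Robinson and Tappenden is the case $\gamma<2$ of the following
result.

\begin{theorem}\label{T_main}
Let Assumptions~\ref{A_kkt}--\ref{A_P} hold, and let $\rho>0$ and
$\gamma\in(0,2]$. From any starting point, the iterates $u\kk=(x\kk,y\kk)$ of
Algorithm~\ref{FADMM} converge to a point of $U^*$, that is, to a primal-dual
solution of problem~\eqref{Problem}.
\end{theorem}

\begin{proof}
Let $K$ be the closure of $\{u\kk:k\geq0\}$. The map $T$ sends iterates to
iterates and is continuous by Theorem~\ref{T_strict}, so $T(K)\subseteq K$. Fix
$u^*\in U^*$. Being nonempty and closed in $\R^{N+m}$, the set $K$ contains a
point $\bar u$ nearest to $u^*$ in the norm $\|\cdot\|_G$. Since $T\bar u\in K$
and $Tu^*=u^*$,
\[
  \|T\bar u-Tu^*\|_G\geq\|\bar u-u^*\|_G.
\]
The equality case of Theorem~\ref{T_strict} now forces $T\bar u=\bar u$, so
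$\bar u\in U^*$ by Lemma~\ref{L_map}. The distances $\|u\kk-\bar u\|_G$ are then
nonincreasing by Theorem~\ref{T_strict}, and their infimum is zero because
$\bar u\in K$. Thus $u\kk\to\bar u$.
\end{proof}

\subsection{Further Considerations}\label{SS_Further}

Although we did not need the quantitative estimate \cite[Theorem~7]{RT15}, it can
be read off from~\eqref{gap}. A rate then follows by the argument
of~\cite[Lemma~1.2]{Deng17}.

\begin{corollary}
In the setting of Theorem~\ref{T_main}, there is $\eta>0$ such that
\[
  \|u\kk-u^*\|_G^2-\|u\kpo-u^*\|_G^2\geq\eta\|u\kk-u\kpo\|_G^2
  \qquad\text{for all $u^*\in U^*$ and $k\geq0$.}
\]
Moreover, $\|u\kk-u\kpo\|_G^2=o(1/k)$.
\end{corollary}

\begin{proof}
The expression~\eqref{gap} is a positive definite quadratic form in $(d,e)$, so
it is at least $\eta\|(d,\gamma\rho Ae)\|_G^2$ for some fixed $\eta>0$. For
$u=u\kk$ and $v=u^*$ we have $(d,\gamma\rho Ae)=u\kk-u\kpo$, which proves the
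inequality. The numbers $a_k:=\|u\kk-u\kpo\|_G^2$ are therefore summable. They
are nonincreasing by Theorem~\ref{T_strict}, so
$\frac k2a_k\leq\sum_{j\geq k/2}a_j\to0$.
\end{proof}

The range of $\gamma$ in Theorem~\ref{T_main} cannot be enlarged.

\begin{example}
Given $\gamma>2$, set $\rho=6/(\gamma-2)$. Take $n$ scalar blocks with
$f_i(x_i)=\frac12x_i^2$, $A=I$, $b=0$, and $P_i=1$. Then $B=0$, and
Assumptions~\ref{A_kkt}--\ref{A_P} hold. By~\eqref{step}, $T$ is the linear map
\[
  x^+=\frac{x+y}{2+\rho},\qquad y^+=y-(6+2\rho)x^+.
\]
If $x_i^{(0)}=-1$ and $y_i^{(0)}=3+\rho$ for all $i$, then $Tu^{(0)}=-u^{(0)}$,
so the iterates do not converge.
\end{example}

\section{The Hybrid ADMM (H-ADMM)}\label{S_HADMM}

The hybrid method of~\cite[Section~3]{RT15} divides the blocks into consecutive
groups. It differs from Algorithm~\ref{FADMM} only in that the $i$th subproblem
uses $x_j\kpo$ when $j$ lies in an earlier group than $i$, and $x_j\kk$ for all
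other $j\neq i$. The blocks of a group can thus be updated in parallel. Define
\[
  \mathcal P_{ij}:=\begin{cases}
    P_i&\text{if $j=i$,}\\
    -\rho A_i^TA_j&\text{if $j\neq i$ is in the group of $i$,}\\
    0&\text{otherwise,}
  \end{cases}
  \qquad
  \mathcal B_{ij}:=\begin{cases}
    \rho A_i^TA_j&\text{if $j$ is in a later group than $i$,}\\
    0&\text{otherwise.}
  \end{cases}
\]
The condition on $\mathcal P$ below is the one imposed in~\cite{RT15}.

\begin{corollary}
Let Assumptions~\ref{A_kkt} and~\ref{A_convex} hold, let $\rho>0$ and
$\gamma\in(0,2]$, and suppose that $\mathcal P$ is symmetric with
$\mathcal P\succ\frac1{2\mu}\|\mathcal B\|^2I$. Then the iterates of H-ADMM
converge to a point of $U^*$.
\end{corollary}

\begin{proof}
The diagonal blocks $P_i$ of $\mathcal P$ are positive definite, so the iteration
is well defined. In the proof of Lemma~\ref{L_map}, the sum now runs over all
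$j\neq i$ in the group of $i$ or in a later group. This gives~\eqref{step} with
$(\mathcal P,\mathcal B)$ in place of $(P,B)$. The proofs of
Theorems~\ref{T_strict} and~\ref{T_main} do not use the block structure of these
matrices, and so apply with $G=\diag(\mathcal P,\frac1{\gamma\rho}I)$.
\end{proof}

\section{Conclusion}

The condition that Robinson and Tappenden place on the regularizers makes the
quadratic form~\eqref{gap} positive definite. As a result, an F-ADMM iteration
strictly reduces the distance between any two points that it does not move by the
same vector. This qualitative fact and the choice of a nearest point prove
convergence of F-ADMM and H-ADMM for all $0<\gamma\leq2$.

\end{document}
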